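# An exact recurrence test for the tail Markov chain beyond monotone hazard rates

Claude

*Autonomous unpublished manuscript*

Consider a positive probability density $f$ on $(0,\infty)$ with survival function $G$ and hazard rate $q$. Its tail Markov chain has transition density $f(x+y)/G(x)$. For eventually non-increasing $q$, Hobert, Marchev and Schweinsberg gave one sufficient condition for recurrence and another for transience, and showed that both can fail. We prove that the chain is recurrent if and only if $\int_1^\infty [z^2G(z)]^{-1}\mathrm dz=\infty$, provided that there is no sequence $z_n\to\infty$ along which both $z_nq(z_n)\to\infty$ and $G(z_n/2)/G(z_n)\to1$. This proviso holds if $f$ is eventually non-increasing, if $zq(z)$ is bounded, or if $\limsup G(2z)/G(z)<1$. The test is also exact whenever $G$ is regularly varying, and the two earlier sufficient conditions are valid with no regularity assumption. A counterexample shows that the proviso cannot be dropped and that its constant 2 cannot be increased. As an application, we characterize recurrence of the chain associated with any prior for an exponential rate parameter that has proper posteriors.

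*Keywords:* admissibility; Dirichlet form; hazard rate; null recurrence; random path; regular variation; reversibility; transience

## 1. Introduction

### 1.1. The tail Markov chain and the main result

Suppose that $Z$ takes values in $\mathbb R^+=(0,\infty)$ and has a Borel density $f$ that is positive there. No continuity is assumed. Write $G(x)=\Pr(Z>x)$, $q=f/G$ and $H(x)=-\log G(x)=\int_0^xq(t)\,\mathrm dt$. The *tail Markov chain* $\Phi=(\Phi_n)_{n\ge0}$ has state space $\mathbb R^+$ and transition function

$$P(x,A)=\int_A\frac{f(x+y)}{G(x)}\,\mathrm dy. \tag{1}$$

From $x$, the chain draws $Z$ conditionally on $Z>x$ and moves to $Z-x$. Each step is therefore a reflection of a random interval $(0,Z)$ about its midpoint. The point 0 can be added to the state space without affecting anything below.

The chain is irreducible with respect to Lebesgue measure, so it is either recurrent or transient (Meyn and Tweedie, 1993, Theorem 8.3.4). Recurrence means that $\sum_nP^n(x,A)=\infty$ for every $x$ and every $A$ of positive Lebesgue measure. Harris recurrence means that every such $A$ is almost surely visited infinitely often, from every starting point. The measure $G(x)\,\mathrm dx$ is reversible and has total mass $\mathrm EZ$, so a recurrent $\Phi$ is null recurrent exactly when $\mathrm EZ=\infty$.

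Hobert *et al.* (2004, Theorem 1) assumed that $f$ is lower semicontinuous, that $\mathrm EZ=\infty$ and that $q$ is eventually non-increasing. They proved that

$$\int_1^\infty\frac{\mathrm dz}{z^2G(z)}=\infty \tag{2}$$

implies null recurrence, and that

$$\int_1^\infty\frac{\mathrm dz}{z^3f(z)}<\infty \tag{3}$$

implies transience. They used the monotonicity of $q$ to couple $\Phi$ with chains on the integers, for which Hobert and Schweinsberg (2002) had proved the corresponding statements by electrical network methods. They also showed that one of (2) and (3) holds when $\liminf_{z\to\infty}zq(z)>0$, but that both can fail under their hypotheses. To our knowledge, this gap has remained open.

We close the gap, and we replace monotonicity by a much weaker condition. Say that $Z$ satisfies *assumption $\mathcal B$* if there is no sequence $z_n\to\infty$ such that

$$z_nq(z_n)\to\infty\qquad\text{and}\qquad G(z_n/2)/G(z_n)\to1 .$$

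Equivalently, there is an $\varepsilon>0$ such that every sufficiently large $z$ satisfies

$$zq(z)\le1/\varepsilon\qquad\text{or}\qquad H(z)-H(z/2)\ge\varepsilon. \tag{4}$$

Which alternative holds may depend on $z$. The assumption excludes only very tall spikes of the hazard rate that follow a stretch $(z/2,z)$ with almost no hazard.

**Theorem 1.** *Let $Z$ have a positive density on $\mathbb R^+$.*

(i) *If (2) holds, then $\Phi$ is Harris recurrent.*

(ii) *If $Z$ satisfies assumption $\mathcal B$, then $\Phi$ is recurrent if and only if (2) holds.*

(iii) *With or without assumption $\mathcal B$, the chain is transient if (3) holds or if*

$$\liminf_{z\to\infty}G(2z)/G(z)>1/2. \tag{5}$$

Part (ii) is the main assertion. Parts (i) and (iii) contain the theorem of Hobert *et al.* (2004) with its regularity hypotheses removed.

**Corollary 1.** *Let $Z$ have a positive density on $\mathbb R^+$. Condition (2) is necessary and sufficient for recurrence in each of the following cases:*

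(a) *$f$ is eventually non-increasing, which is so if $q$ is;*

(b) *$\limsup_{z\to\infty}zq(z)<\infty$;*

(c) *$\limsup_{z\to\infty}G(2z)/G(z)<1$, which is so if $\liminf_{z\to\infty}zq(z)>0$;*

(d) *$G(2z)/G(z)$ converges as $z\to\infty$, which is so if $G$ is regularly varying.*

*Proof.* In case (a), $zf(z)/2\le G(z/2)-G(z)$ for large $z$. Hence $zq(z)\le2\{G(z/2)/G(z)-1\}$, which gives assumption $\mathcal B$. In cases (b) and (c) the assumption is immediate. In case (d), a limit less than 1 gives (c). If the limit is 1, then $\Phi$ is transient by Theorem 1(iii), and (2) fails by Theorem 1(i). □

**Example 1.** Hobert *et al.* (2004, Example 6) constructed a distribution with non-increasing hazard rate that satisfies neither (2) nor (3). By Corollary 1(a), its tail Markov chain is transient.

**Example 2.** Suppose that $G(z)\sim cz^{-1}(\log z)^\beta$ with $c>0$. By Corollary 1(d), $\Phi$ is recurrent if and only if $\beta\le1$. This holds however irregular the positive density $f$ may be.

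Some assumption is needed for (2) to be necessary, as the next result shows.

**Theorem 2.** *Let $\lambda>2$, and let $\omega$ be a function with $\omega(z)\to\infty$ as $z\to\infty$. There is a positive, lower semicontinuous density on $\mathbb R^+$ for which (2) fails, $\Phi$ is null recurrent, and*

$$zq(z)\le\omega(z)\ \text{ for large }z,\qquad \limsup_{z\to\infty}\frac{G(\lambda z)}{G(z)}<1,\qquad \liminf_{z\to\infty}\frac{G(2z)}{G(z)}\ge\frac12. \tag{6}$$

*There is also a positive, lower semicontinuous density whose survival function $G^*$ satisfies $G^*(z)/G(z)\to1$ and whose tail Markov chain is transient.*

**Remark 1.** The factor 2 in assumption $\mathcal B$ and in Corollary 1(c) is therefore the largest possible. Boundedness in Corollary 1(b) cannot be relaxed to any rate of growth, and the inequality in (5) must be strict. We do not classify all distributions that violate assumption $\mathcal B$. By the last part of Theorem 2, no such classification can depend only on the asymptotic equivalence class of $G$.

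### 1.2. Improper priors for an exponential rate parameter

Let $X$ have density $\theta\mathrm e^{-\theta x}$ on $\mathbb R^+$. Let the prior $\nu$ be any non-zero Borel measure on $\mathbb R^+$ whose posteriors are proper, meaning that

$$m_\nu(x)=\int\theta\mathrm e^{-\theta x}\,\nu(\mathrm d\theta)<\infty\qquad\text{for all }x>0. \tag{7}$$

The prior is *$\mathcal P$-admissible* if the following holds for every bounded function of $\theta$ under squared error loss. No estimator has risk that is everywhere at most that of the posterior mean and strictly smaller on a set of positive $\nu$-measure.

Sampling alternately from the model and from the posterior produces a sequence $\theta_0,x_0,\theta_1,x_1,\ldots$. Eaton (1992) proved that $\nu$ is $\mathcal P$-admissible if $(\theta_n)$ is locally $\nu$-recurrent. This means that, whenever $0<\nu(B)<\infty$, the chain returns to $B$ almost surely from $\nu$-almost every point of $B$. Hobert and Robert (1999) showed that one can study the chain $\Phi^\nu=(x_n)$ instead. Its transition function is (1) with $G=m_\nu$ and $f=-m_\nu'$, although this $f$ need not be integrable at 0.

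Hobert *et al.* (2004, Theorem 2) treated positive prior densities with $\int\theta\,\nu(\mathrm d\theta)<\infty$. For these they showed that the second condition in (8) below implies $\mathcal P$-admissibility. Later, Eaton *et al.* (2007) showed under mild conditions that Eaton's criterion is preserved by bounded perturbations of the prior, and Eaton *et al.* (2008) gave general sufficient conditions for recurrence. In the exponential model we obtain an exact recurrence criterion with no restriction beyond (7).

**Theorem 3.** *Suppose that $\nu$ satisfies (7). Then $\Phi^\nu$ is recurrent if and only if*

$$\int_0^1\frac{\mathrm dx}{x^2m_\nu(x)}=\infty\qquad\text{and}\qquad\int_1^\infty\frac{\mathrm dx}{x^2m_\nu(x)}=\infty. \tag{8}$$

*When (8) holds, $\nu$ is $\mathcal P$-admissible.*

We make no claim about admissibility when (8) fails.

**Example 3.** Let $\nu(\mathrm d\theta)=\theta^{-1}(1+|\log\theta|)^\beta\,\mathrm d\theta$, so that $\int\theta\,\nu(\mathrm d\theta)=\infty$. Then

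$$xm_\nu(x)=\int_0^\infty\mathrm e^{-s}(1+|\log s-\log x|)^\beta\,\mathrm ds,$$

which lies between two positive multiples of $(1+|\log x|)^\beta$. Hence $\Phi^\nu$ is recurrent exactly when $\beta\le1$, and these priors are $\mathcal P$-admissible.

Section 2 develops the Dirichlet form criteria that we need and proves Theorem 3. Section 3 contains the main new ingredient, which is that reflections of intervals whose lengths at most double can spread out any bounded density at the best possible rate, up to a constant. Theorems 1 and 2 are proved in Section 4.

## 2. The Dirichlet form and random paths

Unless stated otherwise, $f$ in this section is any positive Borel function on $\mathbb R^+$ with $G(x)=\int_x^\infty f(z)\,\mathrm dz<\infty$ for all $x>0$. Then (1) still defines an irreducible chain. The operator $P$ is a self-adjoint contraction on $L^2=L^2(G(x)\,\mathrm dx)$, whose inner product we write as $\langle\cdot,\cdot\rangle$. For $u\in L^2$, put

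$$D_u(z)=\int_0^z\{u(x)-u(z-x)\}^2\,\mathrm dx .$$

The Dirichlet form of the chain is

$$\mathcal E(u)=\langle u,u-Pu\rangle=\frac12\iint\{u(x)-u(y)\}^2f(x+y)\,\mathrm dx\,\mathrm dy=\frac12\int_0^\infty D_u(z)f(z)\,\mathrm dz. \tag{9}$$

Let $\mathcal D$ be the class of bounded Borel functions that vanish outside a compact subset of $\mathbb R^+$. The first lemma is a form of the standard variational criterion for reversible chains (see Eaton, 1992). We include a proof for completeness.

**Lemma 1.** (i) *If there are $u_n\in L^2$ with $u_n=1$ on $(1,2)$ and $\mathcal E(u_n)\to0$, then $\Phi$ is Harris recurrent.*

(ii) *If there is a $C<\infty$ such that $(\int_1^2u\,\mathrm dx)^2\le C\mathcal E(u)$ for all non-negative $u\in\mathcal D$, then $\Phi$ is transient.*

*Proof.* (i) Restricting the double integral in (9) to $1<x<2$ shows that $u_n\to1$ almost everywhere along a subsequence. Let $A$ have positive Lebesgue measure, and let $h(x)$ be the probability that the chain started at $x$ is in $A$ at some time $n\ge0$. Then $w=1+h$ satisfies $1\le w\le2$ and $Pw\le w$. Expanding the square gives

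$$\frac12\iint w(x)w(y)\left\{\frac{u_n(x)}{w(x)}-\frac{u_n(y)}{w(y)}\right\}^2f(x+y)\,\mathrm dx\,\mathrm dy=\left\langle u_n,\frac{Pw}{w}u_n-Pu_n\right\rangle\le\mathcal E(u_n).$$

By Fatou's lemma, $w$ is constant almost everywhere. Since $h=1$ on $A$, we have $h=1$ almost everywhere, and so $Ph=1$ everywhere. Thus $A$ is almost surely reached at a positive time from every starting point. By the Markov property, it is visited infinitely often.

(ii) Both sides of the inequality are continuous on $L^2$, so it extends to all non-negative $u\in L^2$. Let $g=I_{(1,2)}/G$ and $u_s=\sum_{n\ge0}s^nP^ng$ for $0<s<1$. Since $u_s-sPu_s=g$,

$$\int_1^2u_s\,\mathrm dx=\langle u_s,g\rangle=(1-s)\langle u_s,u_s\rangle+s\mathcal E(u_s)\ge\frac sC\left(\int_1^2u_s\,\mathrm dx\right)^2 .$$

Hence $\int_1^2u_s\,\mathrm dx\le C/s$. Letting $s\uparrow1$ gives $\sum_nP^n(x,(1,2))<\infty$ for almost every $x\in(1,2)$, so $\Phi$ is not recurrent. □

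We next compare $\mathcal E$ with a local form in the running average of $u$. Identity (10) below is a version of the classical isometry associated with the Cesàro operator (Brown *et al.*, 1965).

**Lemma 2.** *For $u\in\mathcal D$, let $v(z)=z^{-1}\int_0^zu(x)\,\mathrm dx$. Then*

$$\mathcal E(u)\le2\int_0^\infty x^2G(x)v'(x)^2\,\mathrm dx .$$

*If $f$ is non-increasing on $\mathbb R^+$, then also $\mathcal E(u)\ge\frac12\int_0^\infty x^2G(2x)v'(x)^2\,\mathrm dx$.*

*Proof.* Put $V(z)=\int_0^z\{u(x)-v(z)\}^2\,\mathrm dx=\int_0^zu^2\,\mathrm dx-zv(z)^2$. Since $zv'=u-v$ almost everywhere, differentiation gives $V'=(u-v)^2$. Therefore

$$V(z)=\int_0^zx^2v'(x)^2\,\mathrm dx. \tag{10}$$

The triangle inequality gives $D_u(z)\le4V(z)$. The upper bound now follows from (9), (10) and Fubini's theorem.

If $f$ is non-increasing, there is a measure $\mu$ with $f(z)=\mu((z,\infty))$ for almost all $z$. The triangle $\{x+y<t\}$ contains the square $(0,t/2)^2$, and the integral of $\{u(x)-u(y)\}^2$ over that square is $tV(t/2)$. Hence

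$$\mathcal E(u)\ge\frac12\int tV(t/2)\,\mu(\mathrm dt)=\frac12\int_0^\infty x^2v'(x)^2\int_{(2x,\infty)}t\,\mu(\mathrm dt)\,\mathrm dx .$$

The inner integral is at least $\int(t-2x)^+\mu(\mathrm dt)=G(2x)$. □

**Lemma 3.** *If $1/[x^2G(x)]$ has infinite integral over both $(0,1)$ and $(1,\infty)$, then $\Phi$ is Harris recurrent. If either integral is finite and $f$ is non-increasing on $\mathbb R^+$, then $\Phi$ is transient.*

*Proof.* Let $s(x)=\int_1^x[t^2G(t)]^{-1}\mathrm dt$. For $n\ge3$, let $v_n$ be the continuous function that equals 1 on $[1,2]$, vanishes outside $[1/n,n]$, and is affine in $s$ on each of $[1/n,1]$ and $[2,n]$. The almost everywhere derivative $u_n=(xv_n)'$ belongs to $\mathcal D$, equals 1 on $(1,2)$ and has running average $v_n$. By Lemma 2,

$$\mathcal E(u_n)\le\frac2{|s(1/n)|}+\frac2{s(n)-s(2)} .$$

The first assertion follows from Lemma 1(i).

For the second, let $u\in\mathcal D$ be non-negative. Its running average $v$ tends to 0 at both 0 and $\infty$, and $\int_1^2u\,\mathrm dx\le2v(2)$. By the Cauchy–Schwarz inequality and Lemma 2,

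$$v(2)^2\le2\mathcal E(u)\min\left\{\int_0^2\frac{\mathrm dx}{x^2G(2x)},\ \int_2^\infty\frac{\mathrm dx}{x^2G(2x)}\right\}.$$

The minimum is finite, so Lemma 1(ii) applies. □

*Proof of Theorem 3.* The function $f(z)=\int\theta^2\mathrm e^{-\theta z}\nu(\mathrm d\theta)$ is finite, positive and decreasing, and its tail integral is $m_\nu$. Lemma 3 gives the first assertion, with Harris recurrence under (8). In that case $(x_n)$ visits $[1,2]$ infinitely often, whatever the value of $\theta_0$. If $\nu(B)>0$, the posterior probability of $B$ given any $x\in[1,2]$ is at least $\int_B\theta\mathrm e^{-2\theta}\nu(\mathrm d\theta)/m_\nu(1)>0$. By the conditional Borel–Cantelli lemma, $(\theta_n)$ visits $B$ infinitely often, and Eaton's theorem applies. □

Without monotonicity, we prove transience by constructing random paths. The next lemma adapts to $\Phi$ the finite-energy flow criterion of Lyons (1983), in the random path form described by Lyons and Peres (2016, Chapter 2).

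**Lemma 4.** *Let $f$ be a positive probability density. Let $p_1,p_2,\ldots$ be probability densities carried by disjoint intervals $J_1,J_2,\ldots$ of $\mathbb R^+$, and let $M_1,M_2,\ldots$ be positive constants such that*

$$C:=\sum_{n\ge1}M_n\int_{J_n}\frac{p_n(z)^2}{f(z)}\,\mathrm dz<\infty. \tag{11}$$

*Suppose that for each $N$ there are random variables $X_0,\ldots,X_N$ and $A_1,\ldots,A_N$, with $X_0$ uniform on $(1,2)$, such that for $1\le n\le N$:*

(a) *$0<X_{n-1}<A_n$ and $X_n\in\{X_{n-1},A_n-X_{n-1}\}$;*

(b) *$A_n$ has density $p_n$, and $X_{n-1}$ has a conditional density given $A_n$ that is at most $M_n$.*

*Then $\Phi$ is transient.*

*Proof.* Let $u\in\mathcal D$ be non-negative. By (a), (b) and the Cauchy–Schwarz inequality,

$$\mathrm E\big(|u(X_n)-u(X_{n-1})|\ \big|\ A_n\big)\le\{M_nD_u(A_n)\}^{1/2}.$$

Summing over $n$, and using the Cauchy–Schwarz inequality again together with (9), we get

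$$\int_1^2u\,\mathrm dx\le\mathrm Eu(X_{N-1})+\sum_{n<N}\int_{J_n}p_n(M_nD_u)^{1/2}\,\mathrm dz\le M_N\int_0^\infty u\,\mathrm dx+\{2C\mathcal E(u)\}^{1/2}.$$

Since $f$ and $p_n$ are probability densities, $\int p_n^2/f\ge1$. Thus (11) forces $M_N\to0$. Let $N\to\infty$ and apply Lemma 1(ii). □

## 3. Spreading a density by reflections

Fix numbers $0<a_0<a_1<\cdots<a_N$ with

$$a_j\le2a_{j-1},\qquad1\le j\le N. \tag{12}$$

At step $j$, a particle at $x$ may either stay where it is or move to $a_j-x$. We want to randomize these choices so that its density after step $j$ is at most a multiple of $1/a_j$. The multiple must not depend on the sequence or on the number of steps.

We first run the process backwards. Define the fold $T_j:[0,a_j]\to[0,a_{j-1}]$ by

$$T_j(y)=\begin{cases}y,&0\le y\le a_{j-1},\\ a_j-y,&a_{j-1}<y\le a_j.\end{cases}$$

It maps into $[0,a_{j-1}]$ because of (12). Let $Y_N$ be uniform on $[0,a_N]$, and put $Y_{j-1}=T_j(Y_j)$.

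After rescaling, the folds are piecewise linear expanding maps. Two-sided density bounds for such maps go back to Rényi (1957), and Conze and Raugi (2007) obtained bounds for certain compositions of varying maps. We give a direct argument that supplies the uniformity needed here.

**Lemma 5.** *There are absolute constants $0<\alpha\le\beta<\infty$ with the following property. If (12) holds and $a_j\ge2a_{j-2}$ for $2\le j\le N$, then each $Y_j$ has a density lying between $\alpha/a_j$ and $\beta/a_j$ almost everywhere on $[0,a_j]$.*

*Proof.* By discarding initial terms and rescaling, it suffices to treat $Y_0$ when $a_0=1$. Then $a_j\ge2^{(j-1)/2}$ for all $j$. Fix a Borel set $S\subset[0,1]$ with Lebesgue measure $|S|=\sigma$. Put $T=T_1\circ\cdots\circ T_N$ and

$$K(t)=|\{y\in[0,t]:T(y)\in S\}|,\qquad0\le t\le a_N .$$

Then $K$ is non-decreasing, $K(0)=0$, $K(1)=\sigma$ and $\Pr(Y_0\in S)=K(a_N)/a_N$. Since $T(y)=T(a_i-y)$ for $a_{i-1}<y\le a_i$, we have

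$$K(t)-K(s)=K(a_i-s)-K(a_i-t),\qquad a_{i-1}\le s\le t\le a_i. \tag{13}$$

Let $\alpha_j$ and $\beta_j$ be the infimum and supremum of $K(t)/t$ over $1\le t\le a_j$, so that $\alpha_0=\beta_0=\sigma$.

Fix $1\le j\le N$. Call an interval *basic* if it is contained in $[0,1]$, or if it has the form $[a_i-\ell,a_i]\subset[a_{i-1},a_i]$ with $1\le i\le j$. By (13), the increment of $K$ over an interval of the second kind is $K(\ell)$. Its length satisfies $\ell\le a_{j-1}$ by (12). Considering the cases $\ell\le1$ and $\ell>1$ separately, we see that the increment $\Delta$ of $K$ over any basic interval of length $\ell$ satisfies

$$\alpha_{j-1}(\ell-1)\le\Delta\le\beta_{j-1}\ell+\sigma. \tag{14}$$

Put $n_i=1+i(i+1)/2$. We claim that for $0\le i\le j$, the increment of $K$ over any interval $[s,t]\subset[0,a_i]$ is a sum of increments over at most $n_i$ basic intervals, whose lengths add up to $t-s$.

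This is clear for $i=0$. For the inductive step we may assume that $t>a_{i-1}$. Cut $[s,t]$ at those of $a_0,\ldots,a_{i-1}$ that lie in its interior. There are at most $i$ pieces other than the last, and all of them are basic. The last piece lies in $[a_{i-1},a_i]$. By (12) and (13), it has the same length and increment as a subinterval of $[0,a_{i-1}]$, to which the inductive hypothesis applies. Since $n_{i-1}+i=n_i$, the claim follows.

Apply the claim and (14) to $[0,t]$, where $a_{j-1}<t\le a_j$. This gives

$$\alpha_{j-1}(t-n_j)\le K(t)\le\beta_{j-1}t+n_j\sigma .$$

We also have $K(t)\ge K(a_{j-1})\ge\alpha_{j-1}t/2$. Put $d_j=n_j2^{1-j/2}$, so that $n_j/a_{j-1}\le d_j$. Then

$$\beta_j\le\beta_{j-1}+d_j\sigma,\qquad\alpha_j\ge\alpha_{j-1}\max\{1/2,\,1-d_j\}.$$

Since $\sum_{j\ge1}d_j<\infty$, the constants $\beta=1+\sum_{j\ge1}d_j$ and $\alpha=\prod_{j\ge1}\max\{1/2,1-d_j\}$ are finite and positive. We conclude that $\alpha|S|\le\Pr(Y_0\in S)\le\beta|S|$ for every $S$. □

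**Lemma 6.** *There is an absolute constant $\Gamma\ge1$ such that, for every sequence satisfying (12), there are functions $\rho_1,\ldots,\rho_N:\mathbb R^+\to[0,1]$ with the following property. Let $X_0\in(0,a_0)$ have a density that is at most $M$. Given the past, let $X_j=a_j-X_{j-1}$ with probability $\rho_j(X_{j-1})$, and let $X_j=X_{j-1}$ otherwise. Then each $X_j$ has a density that is at most $\Gamma Ma_0/a_j$. The $\rho_j(x)$ can be chosen jointly Borel in $(x,a_0,\ldots,a_N)$.*

*Proof.* Suppose first that $a_j\ge2a_{j-2}$ for $2\le j\le N$. The densities $g_j$ of the $Y_j$ are given by $g_N=1/a_N$ on $[0,a_N]$ and

$$g_{j-1}(x)=g_j(x)+g_j(a_j-x)I(x<a_j-a_{j-1}),\qquad0\le x\le a_{j-1}.$$

Let $\rho_j=1-g_j/g_{j-1}$ on $(0,a_{j-1})$ and $\rho_j=0$ elsewhere. The $j$th transition then carries $g_{j-1}$ to $g_j$. By Lemma 5, the density of $X_0$ is at most $(Ma_0/\alpha)g_0$. Markov kernels preserve inequalities between measures, so the density of $X_j$ is at most

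$$(Ma_0/\alpha)g_j\le(\beta/\alpha)Ma_0/a_j .$$

For a general sequence, put $i_0=0$ and $i_{l+1}=\max\{j\le N:a_j\le2a_{i_l}\}$, stopping when $N$ is reached. These indices increase strictly by (12), and $a_{i_{l+1}}\le2a_{i_l}<a_{i_{l+2}}$ whenever the terms are defined. Apply the first case to this subsequence, and put $\rho_j=0$ at all other indices. For $i_l\le j<i_{l+1}$ we have $X_j=X_{i_l}$ and $a_j\le2a_{i_l}$. Hence $\Gamma=2\beta/\alpha$ works. The construction uses finitely many Borel operations, which gives the measurability. □

## 4. The main result and its sharpness

For Theorem 1(ii), we cut the half-line into blocks of equal cumulative hazard and draw one reflection from each block. Where the blocks are short, consecutive reflections satisfy (12), and Lemma 6 spreads the path. After a long block, assumption $\mathcal B$ forces the next reflection to have a small density, and that reflection spreads the path in a single step.

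*Proof of Theorem 1.* (i) Since $G\le1$, we have $\int_0^1[x^2G(x)]^{-1}\mathrm dx=\infty$. The assertion is now part of Lemma 3.

(ii) By (i), it remains to prove transience when (2) fails. Choose $\varepsilon>0$ and $t_0\ge2$ such that (4) holds for all $z\ge t_0$, and put $\delta=\varepsilon/3$. The function $H$ is continuous and increases strictly to infinity. We may therefore define $t_n$ by $H(t_n)=H(t_0)+n\delta$ for $n\ge1$. Put $t_{-1}=t_0$, and for $n\ge1$ let

$$J_n=(t_n,t_{n+1}),\qquad p_n(z)=\delta^{-1}q(z)I(z\in J_n).$$

Each $p_n$ is a probability density, and

$$\int_{J_n}\frac{p_n^2}{f}\,\mathrm dz=\frac1{\delta^2}\int_{J_n}\frac qG\,\mathrm dz\le\frac1{\delta G(t_{n+1})}\le\frac{\mathrm e^{3\delta}}{\delta G(t_{n-2})}. \tag{15}$$

Fix $N$, and let

$$R=\{0\}\cup\{r:2\le r\le N,\ t_r>2t_{r-2}\}.$$

If $r\in R\setminus\{0\}$ and $z\in J_r$, then $H(z)-H(z/2)<H(t_{r+1})-H(t_{r-2})=\varepsilon$. The first alternative in (4) must therefore hold at $z$. With $C_1=\max\{t_0,1/(\delta\varepsilon)\}$, this gives

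$$p_r\le C_1/t_r,\qquad r\in R\setminus\{0\}. \tag{16}$$

For $r\in R$, let $r'$ be the next element of $R$, or $N+1$ if there is none. Then

$$t_n\le2t_{n-2},\qquad r+2\le n\le r'-1. \tag{17}$$

Let $X_0,A_1,\ldots,A_N$ be independent, with $X_0$ uniform on $(1,2)$ and $A_n$ having density $p_n$. Taking the elements $r$ of $R$ in increasing order, define $X_n$ for $r\le n<r'$ by the following rules.

1. If $r>0$, put $X_r=A_r-X_{r-1}$.
2. If $r<n<r'$ and $n\in\{r+1,r'-1\}$, put $X_n=X_{n-1}$.
3. For $r+2\le n\le r'-2$, use the transitions of Lemma 6 for the sequence $A_{r+1},\ldots,A_{r'-2}$, starting from $X_{r+1}$ and using independent auxiliary randomness.

Rule 3 is legitimate because (17) gives $A_n<t_{n+1}\le2t_{n-1}<2A_{n-1}$ for these $n$. By induction, $0<X_{n-1}<t_n<A_n$ for $1\le n\le N$. Thus condition (a) of Lemma 4 holds.

We now check condition (b). Let $\mathcal F_r=\sigma(A_{r+1},\ldots,A_N)$. For $r\in R\setminus\{0\}$, the construction of $X_{r-1}$ involves none of $A_r,\ldots,A_N$. So $X_r=A_r-X_{r-1}$ is independent of $\mathcal F_r$, and by (16) its density is at most $C_1/t_r$. Both statements also hold for $r=0$.

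For $r+1\le n\le r'-2$, apply Lemma 6 conditionally on $\mathcal F_r$, noting that $X_{r+1}=X_r<A_{r+1}$. By that lemma and (17), the conditional density of $X_n$ is at most

$$\Gamma\,\frac{C_1}{t_r}\,\frac{A_{r+1}}{A_n}\le\Gamma\,\frac{C_1}{t_r}\,\frac{t_{r+2}}{t_n}\le\frac{2\Gamma C_1}{t_n}.$$

If $n=r'-1>r$, then $X_n=X_{n-1}$. Hence, for all $r\le n<r'$, the conditional density of $X_n$ given $\mathcal F_r$ is at most $2\Gamma C_1/t_{n-1}$. When $r\le n<N$, the variable $A_{n+1}$ is $\mathcal F_r$-measurable. Condition (b) therefore holds with $M_n=2\Gamma C_1/t_{n-2}$, which does not depend on $N$.

In view of (15), condition (11) follows if $\sum_{n\ge0}1/[t_nG(t_n)]$ is finite. Since $G(t_n)=\mathrm e^{-n\delta}G(t_0)$,

$$\sum_{n\ge0}\frac1{t_nG(t_n)}=\int_{t_0}^\infty\frac1{z^2}\sum_{n\ge0:\,t_n\le z}\frac1{G(t_n)}\,\mathrm dz\le\frac1{1-\mathrm e^{-\delta}}\int_{t_0}^\infty\frac{\mathrm dz}{z^2G(z)}<\infty .$$

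By Lemma 4, $\Phi$ is transient.

(iii) In both cases we take $X_0,A_1,A_2,\ldots$ independent, with $X_0$ uniform on $(1,2)$.

Suppose that (3) holds. Let $A_n$ be uniform on $J_n=(2^n,2^{n+1})$, and put $X_n=A_n-X_{n-1}$. Then $X_n$ lies in $(0,2^{n+1})$, has density at most $2^{-n}$, and is independent of $A_{n+1}$. With $M_n=2^{1-n}$, the sum in (11) is

$$2\sum_{n\ge1}8^{-n}\int_{J_n}\frac{\mathrm dz}{f(z)}\le16\int_2^\infty\frac{\mathrm dz}{z^3f(z)}<\infty,$$

so Lemma 4 applies.

Suppose instead that (5) holds. Choose $t_0\ge2$ and $\gamma,\delta>0$ such that $\gamma+\delta<\log2$ and $H(2z)-H(z)\le\gamma$ for $z\ge t_0$. Let

$$J_n=\{z:0<H(z)-H(t_0)-n(\gamma+\delta)<\delta\},$$

and let $A_n$ have density $p_n=\delta^{-1}qI_{J_n}$. With $A_0=t_0$, we have $H(A_n)-H(A_{n-1})>\gamma$, and hence $A_n>2A_{n-1}$.

Choose $X_n$ from $\{X_{n-1},A_n-X_{n-1}\}$ by an independent fair coin. The first choice lies in $(0,A_n/2)$ and the second in $(A_n/2,A_n)$. Given all the $A_i$, the density of $X_n$ is therefore at most $2^{-n}$, and we may again take $M_n=2^{1-n}$. As in (15), $\int p_n^2/f\le\mathrm e^{n(\gamma+\delta)+\delta}/[\delta G(t_0)]$. Since $\mathrm e^{\gamma+\delta}<2$, condition (11) holds and Lemma 4 applies. □

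The construction for Theorem 2 rests on the following observation. If $\kappa>2$, the reflections of $(0,\kappa),\ldots,(0,\kappa^j)$ spread the unit interval over a set of measure only $2^j$, which is far less than $\kappa^j$. A distribution concentrated near such a sequence nearly confines the chain to this thin set. Shepp (1964) exhibited a related phenomenon for random walks, which can be recurrent despite arbitrarily heavy tails.

*Proof of Theorem 2.* Fix $\kappa\in(2,\lambda)$ and put $\eta_0=\frac12\min\{1,\kappa/2-1,\lambda-\kappa\}$.

*The test functions.* Let $S_0=(0,1)$ and $S_j=S_{j-1}\cup(\kappa^j-S_{j-1})$. Since $\kappa>2$, the part added at step $j$ lies in $(\kappa^{j-1},\kappa^j)$. Hence $|S_j|=2^j$. Also, for $1\le i\le j$, the set $S_j\cap(0,\kappa^i)=S_i$ is invariant under $x\mapsto\kappa^i-x$.

For $k\ge1$, write $m=4^k$ and $w=m^{-1}\sum_{j=1}^mI_{S_j}$. The norm of $\sum_{j=1}^iI_{S_j}$ in $L^2(\mathrm dx)$ is at most $\sum_{j=1}^i2^{j/2}\le4\cdot2^{i/2}$. The terms of $w$ with $j\ge i$ cancel in $D_w(\kappa^i)$, so $D_w(\kappa^i)\le32\cdot2^i/m^2$ for $1\le i\le m$. We also have

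$$D_w=0\ \text{ on }(0,1],\qquad D_w\le64\cdot2^m/m^2\ \text{ on }\mathbb R^+. \tag{18}$$

The function $D_w(z)=2\int_0^zw^2\,\mathrm dx-2(w*w)(z)$ is continuous. We can therefore choose $\eta=\eta_k\in(0,\eta_0]$ so small that $\eta(m+1)\log\kappa\le2^{-m}$ and

$$D_w\le64\cdot2^i/m^2\ \text{ on }[\kappa^i,\kappa^i+\eta],\qquad1\le i\le m. \tag{19}$$

*The hazard rate.* We define $q$ in stages, with $G(z)=\exp\{-\int_0^zq(t)\,\mathrm dt\}$. Let $q=1$ on $(0,1)$ and $c_0=1$. Stage $k$ uses points $c_{k-1}<e_k<b_k<c_k=\kappa^{m+1}b_k$ and the *spikes*

$$L_i=\big(\kappa^ib_k,\ (\kappa^i+\eta)b_k\big),\qquad1\le i\le m.$$

On this stage, set

$$q(z)=\begin{cases}1/(2z),&c_{k-1}<z<e_k,\\ (1+1/k)/z,&e_k<z<b_k,\\ (\log2)/(\eta b_k),&z\in L_1\cup\cdots\cup L_m,\\ \eta/z,&\text{elsewhere in }(b_k,c_k).\end{cases}$$

On the first interval, $zG(z)$ is proportional to $z^{1/2}$. We may thus take $e_k\ge\lambda c_{k-1}$ so large that $e_kG(e_k)>2^k$ and $\omega(z)\ge\kappa^{m+1}/\eta$ for all $z\ge e_k$. On the second interval, $zG(z)$ is proportional to $z^{-1/k}$, and we choose $b_k$ so that $b_kG(b_k)=2^k$. At each break point, redefine $q$ as the smaller of its one-sided limits. Then $f=qG$ is a positive, lower semicontinuous density.

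Each spike carries cumulative hazard $\log2$, and the rest of $(b_k,c_k)$ carries at most $2^{-m}$.

*Condition (2) fails.* The integral of $1/[z^2G(z)]$ over $(e_k,b_k)$ is at most $k2^{-k}$. For $0\le i\le m$, we have $G\ge2^{-i-1}G(b_k)$ on $[\kappa^ib_k,\kappa^{i+1}b_k]$, so this interval contributes at most $2^{1-k}(2/\kappa)^i$. The same bound on $G$ gives $c_kG(c_k)\ge2^k$, so $(c_k,e_{k+1})$ contributes at most $2^{1-k}$. These bounds are summable over $i$ and $k$. Hence (2) fails. Since $zG(z)\le\mathrm EZ$, it follows that $\mathrm EZ=\infty$.

*The chain is recurrent.* Let $u_k(x)=w(x/b_k)$. Then $u_k\in L^2$, $u_k=1$ on $(1,2)$, and $D_{u_k}(z)=b_kD_w(z/b_k)$. We have $\Pr(Z\in L_i)\le2^{-i}G(b_k)$. The remainder of $(b_k,\infty)$ has probability at most $2^{-m}G(b_k)+G(c_k)\le2^{1-m}G(b_k)$. By (9), (18) and (19),

$$2\mathcal E(u_k)\le b_kG(b_k)\,\frac{64m+128}{m^2}\le192\cdot2^{-k}.$$

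By Lemma 1(i), $\Phi$ is recurrent, and it is null recurrent because $\mathrm EZ=\infty$.

*The conditions in (6).* The first holds because $zq(z)\le\kappa^{m+1}/\eta\le\omega(z)$ on $[e_k,e_{k+1})$.

For the second, let $z\ge1$. If $[z,\lambda z]$ contains a whole spike, then $H(\lambda z)-H(z)\ge\log2$. Otherwise it meets at most one of the intervals $(b_k,c_k)$, and the intersection lies in $[\kappa^ib_k,(\kappa^{i+1}+\eta)b_k]$ for some $0\le i\le m$. On the rest of $[z,\lambda z]$ we have $tq(t)\ge1/2$ almost everywhere. Hence

$$H(\lambda z)-H(z)\ge\tfrac12\log\{\lambda/(\kappa+\eta_0)\}>0 .$$

For the third, suppose that $[z,2z]$ meets a spike of stage $k$. Since $\eta<\kappa/2-1$, it lies in $(b_k,c_k)$ and meets no other spike. Then $H(2z)-H(z)\le(1+\eta_k)\log2$, and $\eta_k\to0$. Outside the spikes, $tq(t)\le1+o(1)$ as $t\to\infty$. Thus $\limsup_{z\to\infty}\{H(2z)-H(z)\}\le\log2$.

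*A transient chain with an equivalent tail.* For $z\ge1$, put

$$W(z)=\int_z^\infty\frac{\mathrm dt}{t^2G(t)},\qquad g(z)=\frac{W(z)^{1/2}G(z)}{z}.$$

Then $\int_1^\infty[z^3g(z)]^{-1}\mathrm dz=2W(1)^{1/2}<\infty$. By the second condition in (6),

$$\int_z^\infty g(t)\,\mathrm dt\le W(z)^{1/2}(\log\lambda)\sum_{j\ge0}G(\lambda^jz)=o(G(z)).$$

Let $f^*=f+g$ on $(z_1,\infty)$ and $f^*=cf$ on $(0,z_1]$. Here $z_1$ is large enough that some $c\in(0,1)$ makes $f^*$ a probability density. This density is positive and lower semicontinuous, and $G^*(z)/G(z)\to1$. It satisfies (3), so its tail Markov chain is transient by Theorem 1(iii). □
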